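# A Learned Wasserstein Metric Makes Distributionally Robust Control Asymptotically Optimal for Stable Underactuated Linear Systems with Input Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** End-to-end Wasserstein distributionally robust control (DRC) tunes the matrix that defines the transport metric so as to minimize the closed-loop cost. We show that this one matrix can make the controller asymptotically as good as any causal controller, linear or not. The plant is linear and stable, with $n$ states, fewer inputs than states, hard input constraints and i.i.d. disturbances. The controller minimizes a worst-case quadratic cost over a type-2 Wasserstein ball whose center satisfies a generic condition on its mean. For bounded disturbances and prediction horizon $T$, one metric is within $O(T^{-2/n})$ of the optimal average or discounted cost from all initial states in a given bounded region, and its ball contains the conventional one. Slower rates hold for unbounded disturbances of finite variance. Over convex closed-loop costs, the order $1/n$ of the exponent cannot be improved. Isotropic balls can lose an arbitrarily large factor at every radius and horizon. For discounted costs and bounded disturbances, we also treat a strictly feasible closed-loop CVaR constraint. If the disturbance has a bounded density, we prove a finite-sample optimality bound for every approximate global minimizer of a training objective averaged over an invariant region.

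## 1 Introduction

A stochastic controller designed from data inherits the errors of the estimated disturbance law. Wasserstein DRC guards against them by planning for the worst law in a ball around the empirical distribution [1]. For a given ambiguity set, much is known about the minimax problem, including cases in which linear or affine policies solve it [2, 3]. The set itself, however, is usually chosen without regard to the task.

Metric learning makes this choice part of the design. Transport costs have been learned for static problems in [4, 5]. Wu, Ning and Shi [6] brought the idea to receding-horizon control. They measure disturbance sequences by $\|\Lambda\,\cdot\|$, multiply the radius by the largest eigenvalue of $\Lambda$ to retain coverage, and train $\Lambda$ on the closed-loop cost over a region of initial states. They report large cost reductions, and their theory concerns stationary points of the training problem.

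This leaves open how good the best metric is. There are reasons to expect a permanent gap to optimal control. The learned ball always contains the conventional ball, so learning can only strengthen the adversary. Under hard input constraints, the inner problem optimizes an input sequence and ignores future feedback, a defect that a longer horizon does not repair. Finally, $\Lambda$ describes an ellipsoid, whereas the optimal policy is nonlinear and depends on the whole disturbance law.

Existing results on tunable predictive control do not settle the question. Gros and Zanon [7] recover the optimal policy by allowing the stage and terminal costs to be general functions. Inverse parametric optimization [8] and learned quadratic-programming controllers [9] may choose both the objective and the constraints. In metric learning, the model, cost and constraints are fixed. For a quadratic cost, an ambiguity set can only add a convex term to the nominal objective.

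In this paper, we prove that the gap nevertheless vanishes as the horizon grows, for stable underactuated plants and type-2 balls. To our knowledge, this is the first comparison of a learned Wasserstein metric with the best causal controller. The contributions are as follows.

- Under Assumptions 1 and 2, we construct a metric that obeys the radius rule of [6] and has excess cost $O(T^{-2/n})$ for bounded disturbances, with slower rates for unbounded ones (Theorems 1 and 2).
- For discounted costs and bounded disturbances, we add a closed-loop conditional value-at-risk (CVaR) constraint (Corollary 1). Under a bounded density, we bound the true excess cost of every metric that nearly minimizes a regionwise training objective (Theorem 3).
- We show that isotropic and diagonal metrics can be arbitrarily suboptimal at every horizon (Theorem 4), and that the exponent of our rate has the right order in $n$ (Theorem 5).

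We use the ambiguity sets of [6] with $p=2$ and a quadratic inner cost, and we impose state constraints at the outer level only. The computational examples of [6] use $p=1$, piecewise affine costs and inner CVaR constraints. That case is not covered (Remark 1). We also do not claim that a local training algorithm finds the global minimum.

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|x\|_Q^2=x^\top Qx$, $[a]_+=\max\{a,0\}$, and $\mathcal C_\varrho=[-\varrho,\varrho]^n$. For a probability vector $\omega$ and objects $a^1,\dots,a^K$, we write $a^\omega=\sum_j\omega_ja^j$. Constants $C$ may change from line to line and depend only on $A,B,Q,R,\mathcal U,L_g,\sigma$ in Assumption 1. Constants $C'$ may also depend on the other fixed data of a statement. Neither depends on the horizon, the sample size, or the center and radius of the ball.

## 2 Problem Formulation

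### 2.1 System dynamics and closed-loop cost

Consider the system and stage cost
$$
x_{t+1}=Ax_t+Bu_t+w_t,\qquad c(x,u)=\|x\|_Q^2+\|u\|_R^2+g(x,u),
$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathcal U\subset\mathbb R^m$. The term $g$ can express soft constraints and may be zero.

**Assumption 1.** The matrix $A$ is Schur stable, $B$ has rank $m<n$, and $Q,R\succ0$. The set $\mathcal U$ is compact and convex and has more than one point. The $w_t$ are i.i.d. with law $\mathbb P$, and $\mathbb E\|w_t\|^2\le\sigma^2$. The function $g$ is convex, and
$$
|g(x,u)-g(x',u')|\le L_g(1+\|x\|+\|x'\|)(\|x-x'\|+\|u-u'\|).
$$

A causal controller $\pi$ chooses $u_t\in\mathcal U$ as a measurable function of $x_0,\dots,x_t$. For $\gamma\in(0,1]$, define
$$
J(x_0,\pi)=\limsup_{L\to\infty}\frac{\sum_{t<L}\gamma^t\,\mathbb E\,c(x_t,u_t)}{\sum_{t<L}\gamma^t},\qquad J^*(x_0)=\inf_\pi J(x_0,\pi).
$$
This is the average cost if $\gamma=1$ and the normalized discounted cost otherwise.

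**Lemma 1.** *Under Assumption 1, there are a convex function $V$ and a number $\bar c$, with $\bar c=0$ if $\gamma<1$, such that*
$$
V(x)+\bar c=\min_{u\in\mathcal U}\{c(x,u)+W(Ax+Bu)\},\qquad W(z):=\gamma\,\mathbb E\,V(z+w), \tag{1}
$$
$$
|V(x)-V(x')|\le C(1+\|x\|+\|x'\|)\|x-x'\|. \tag{2}
$$
*The function $W$ also satisfies (2).*

*Proof.* See Appendix A. □

Let $\pi^*(x)$ be the unique minimizer in (1), and define the Bellman gap
$$
\Delta(x,u)=c(x,u)+W(Ax+Bu)-V(x)-\bar c .
$$
Since $\mathcal U$ is bounded, $0\le\Delta(x,u)\le C(1+\|x\|)$. For every causal controller, telescoping gives
$$
\sum_{t<L}\gamma^t\,\mathbb E[c(x_t,u_t)-\bar c]=V(x_0)-\gamma^L\mathbb EV(x_L)+\sum_{t<L}\gamma^t\,\mathbb E\Delta(x_t,u_t). \tag{3}
$$
The term $\mathbb EV(x_L)$ is bounded in $L$. Hence $\pi^*$ is optimal, and $J-J^*$ is the limiting weighted average of $\mathbb E\Delta(x_t,u_t)$.

### 2.2 Anisotropic Wasserstein controller

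Fix a horizon $T\ge2$, a base radius $\varepsilon>0$, and a center $\widehat{\mathbb P}$ on $\mathbb R^{nT}$ with finite second moment and mean $\bar{\mathbf w}=(\bar w_0,\dots,\bar w_{T-1})$. For $\Lambda\succ0$, let $d^\Lambda$ be the type-2 Wasserstein distance for the norm $\|\Lambda\,\cdot\|$. The ambiguity set of [6] is
$$
\mathbb B^\Lambda=\{\mathbb Q:\ d^\Lambda(\mathbb Q,\widehat{\mathbb P})\le\|\Lambda\|\,\varepsilon\}.
$$
It contains the conventional ball $\mathbb B^I$. Any coverage guarantee for $\mathbb B^I$ therefore holds for all $\Lambda$ simultaneously.

At state $x_0=x$, the controller solves
$$
\min_{v\in\mathcal U^T}\ c(x,v_0)+\sum_{t=1}^{T-1}\gamma^t\|v_t\|_R^2+\sup_{\mathbb Q\in\mathbb B^\Lambda}\mathbb E_{\mathbb Q}\sum_{t=1}^T\gamma^t\|x_t\|_Q^2 \tag{4}
$$
and applies the first input $\pi_\Lambda(x)$ of the unique solution. Allowing affine disturbance feedback, as in [6], gives the same controller. Indeed, $\mathbb B^\Lambda$ contains laws of full support, so the hard input constraints force the feedback gains to vanish.

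The end-to-end problem is to minimize $\int J(x,\pi_\Lambda)\,\mu(dx)$ over $\Lambda\succ0$, where $\mu$ is a distribution of initial states.

**Assumption 2.** For some $1\le t\le T-1$, we have $\bar w_t\notin\operatorname{range}B$.

Since $m<n$, this holds almost surely for an empirical center whenever $\mathbb P$ has a density, even if $\mathbb P$ has mean zero.

**Remark 1.** Suppose that $p=1$, the cost is piecewise affine, the support is unrestricted and the feedback gains vanish. The reformulation in [6, Theorem 2] then shows that $\Lambda$ only adds a constant to the objective and a scalar margin to the CVaR constraint. Without that constraint, the metric has no effect on the policy. This is why we work with $p=2$.

## 3 The Proposed Metric Construction

We first show that the metric can add any convex quadratic to the nominal objective. We then show that the optimal value function is convex enough to be reached by such an addition. Finally, we use the constraints on the late inputs to store that function in one quadratic.

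### 3.1 Objectives generated by the metric

Call $\zeta=(z,v_1,\dots,v_{T-1})$, with $z=Ax+Bv_0$, a *plan*. Write the objective of (4) as $c(x,v_0)+F_\Lambda(\zeta)$. Its disturbance-free counterpart is the quadratic form
$$
F_0(\zeta)=\sum_{t=1}^T\gamma^t\|y_t\|_Q^2+\sum_{t=1}^{T-1}\gamma^t\|v_t\|_R^2,\qquad y_1=z,\quad y_{t+1}=Ay_t+Bv_t .
$$

Put $G\zeta=(z,Bv_1,\dots,Bv_{T-1})$. The weighted states $(\gamma^{t/2}Q^{1/2}x_t)_{t=1}^T$ equal $D(G\zeta+\mathbf w)$ for an invertible block triangular matrix $D$. Let $\xi=D(G\zeta+\widehat{\mathbf w})$ with $\widehat{\mathbf w}\sim\widehat{\mathbb P}$, and let $S=\varepsilon^2\|\Lambda\|^2D\Lambda^{-2}D^\top$. The supremum in (4) equals
$$
\sup_{\mathbb E\,\eta^\top S^{-1}\eta\le1}\mathbb E\|\xi+\eta\|^2=\inf_{\lambda>\|S\|}\Big\{\lambda+\mathbb E\,\xi^\top(I-S/\lambda)^{-1}\xi\Big\}, \tag{5}
$$
where $\eta$ ranges over random vectors coupled with $\xi$. The equality is strong Wasserstein duality [10], with the inner quadratic maximization carried out.

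The difference $F_\Lambda-F_0$ is a supremum of affine functions and hence is convex. The next result is a converse for quadratics.

**Proposition 1.** *Let Assumptions 1 and 2 hold and let $T\ge4$. For every convex polynomial $q(\zeta)$ of degree at most two, every compact set $\mathcal K$ and every $\delta>0$, there are $\Lambda\succ0$ and $\kappa\in\mathbb R$ such that*
$$
|F_\Lambda-F_0-q-\kappa|\le\delta\quad\text{on }\mathcal K .
$$

*Proof.* See Appendix B. □

For a fixed multiplier $\lambda$, formula (5) is the familiar quadratic reweighting of penalized minimax control [11]. For a ball, $\lambda$ depends on the plan. Our proof removes this dependence by making transport cheap in a direction that the inputs cannot influence. Assumption 2 supplies the linear terms of $q$.

### 3.2 Curvature of the optimal value function

Take $z^1,\dots,z^K\in\mathcal C_{2\varrho}$ with $\varrho\ge1$. Let $(x_t^j,u_t^j)_{t\ge1}$ be the trajectory under $\pi^*$ from $x_1^j=z^j+w_0$, using the same disturbances for all $j$. For a probability vector $\omega$, set
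$$
d_t=\gamma^t\,\mathbb E\sum_j\omega_j\big(\|x_t^j-x_t^\omega\|_Q^2+\|u_t^j-u_t^\omega\|_R^2\big).
$$

**Lemma 2.** *Under Assumption 1,*
$$
\sum_{t\ge1}d_t\le\sum_j\omega_jW(z^j)-W(z^\omega)\qquad\text{and}\qquad d_t\le C\varrho^2/t .
$$

*Proof.* Let $\Gamma_t=\gamma^t\,\mathbb E[\sum_j\omega_jV(x_t^j)-V(x_t^\omega)]\ge0$. The averaged trajectory obeys the dynamics and the input constraints. Apply (1) as an equality along each optimal trajectory and as an inequality along their average. Since $g$ is convex, this gives
$$
\Gamma_t-\Gamma_{t+1}\ge d_t .
$$
Summation proves the first claim, because $\Gamma_1=\sum_j\omega_jW(z^j)-W(z^\omega)$.

Stability gives $\mathbb E\|x_t^j\|^2\le C\varrho^2$. By (2) and the Cauchy–Schwarz inequality, $\Gamma_t^2\le b\,d_t$ with $b=C\varrho^2$. Thus $\Gamma_t-\Gamma_{t+1}\ge\Gamma_t^2/b$. It follows that $\Gamma_1\le b$, and that $1/\Gamma_{t+1}\ge1/\Gamma_t+1/b$ whenever $\Gamma_{t+1}>0$. Hence $d_t\le\Gamma_t\le b/t$. □

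### 3.3 Storing the value function in the horizon

We use a functional form of the classical polytope approximation bound [12].

**Lemma 3.** *Let Assumption 1 hold, $\varrho\ge1$ and $K>2^n$. There are $z^1,\dots,z^K\in\mathcal C_{2\varrho}$ such that every $z\in\mathcal C_\varrho$ equals $z^\omega$ for a probability vector $\omega$ with*
$$
\sum_j\omega_jW(z^j)\le W(z)+C\varrho^2K^{-2/n}.
$$

*Proof.* See Appendix C. □

Convex combinations of stored trajectories are a standard device in learning predictive control [13, 14], where the weights are additional decision variables. Problem (4) has no such variables, so we let its late inputs serve as the weights.

**Proposition 2.** *Let Assumption 1 hold, $\varrho\ge1$ and $T\ge2^{n+2}$. There is a convex polynomial $q$ of degree at most two such that*
$$
\Big|\min_{v_1,\dots,v_{T-1}\in\mathcal U}(F_0+q)(z,v_1,\dots,v_{T-1})-W(z)\Big|\le C\varrho^2T^{-2/n}\quad\text{for all }z\in\mathcal C_\varrho .
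$$

*Proof.* **Step 1: construction.** Put $K=\lfloor(T-1)/2\rfloor$ and $\tau=T^{-1/2}$. Take the points of Lemma 3 and their optimal trajectories. Choose a linear functional $\ell$, a minimizer $u^\circ$ of $\ell$ on $\mathcal U$, and a vector $e$ with $u^\circ+e\in\mathcal U$ and $\ell(e)=1$.

Define plans $\zeta^j=(z^j,v_1^j,\dots,v_{T-1}^j)$ by
$$
v_t^j=\begin{cases}\mathbb E\,u_t^j,&t\le K,\\ u^\circ+\tau e,&t=K+j,\\ u^\circ,&\text{otherwise}.\end{cases}
$$
They lie in $\mathcal K=\mathcal C_{2\varrho}\times\mathcal U^{T-1}$. The affine functions $a_j(\zeta)=\ell(v_{K+j}-u^\circ)/\tau$ are nonnegative on $\mathcal K$, and $a_j(\zeta^\omega)=\omega_j$. Set $q=q_1+\rho\,q_2$, where $\rho>0$ is chosen below and
$$
q_1(\zeta)=\sum_ja_j(\zeta)\big[W(z^j)-F_0(\zeta^j)\big],\qquad
q_2(\zeta)=\Big(1-\sum_ja_j(\zeta)\Big)^2+\Big\|\zeta-\sum_ja_j(\zeta)\zeta^j\Big\|^2 .
$$

**Step 2: convex combinations of the stored plans.** We have $q_2(\zeta^\omega)=0$. Since $F_0$ is a quadratic form,
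$$
(F_0+q)(\zeta^\omega)=\sum_j\omega_jW(z^j)-\sum_j\omega_jF_0(\zeta^j-\zeta^\omega). \tag{6}
$$
The last sum is nonnegative, so Lemma 3 gives the required upper bound.

For the lower bound, observe that the plan $\zeta^j-\zeta^\omega$ has inputs $\mathbb E(u_t^j-u_t^\omega)$ for $t\le K$. Its disturbance-free states are therefore $\mathbb E(x_t^j-x_t^\omega)$ for $t\le K+1$. By Jensen's inequality, the times $t\le K$ contribute at most $\sum_{t\le K}d_t$ to the last sum in (6).

The later inputs of this plan have total squared norm at most $2\tau^2\|e\|^2$. Since $A$ is stable, the times $t>K$ contribute at most $C(d_{K+1}+\tau^2)$. Both parts of Lemma 2 now give
$$
(F_0+q_1)(\zeta^\omega)\ge W(z^\omega)-C\varrho^2/T. \tag{7}
$$

**Step 3: all other plans.** Let $\zeta\in\mathcal K$. Because the $a_j(\zeta)$ are nonnegative, some probability vector $\omega$ satisfies $\sum_j|\omega_j-a_j(\zeta)|=|1-\sum_ja_j(\zeta)|$. Consequently,
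$$
\|\zeta-\zeta^\omega\|\le\big(1+\max_j\|\zeta^j\|\big)\sqrt{q_2(\zeta)} .
$$
The function $\zeta\mapsto(F_0+q_1)(\zeta)-W(z)$ is Lipschitz on $\mathcal K$. By (7), there is thus an $M>0$, independent of $\zeta$ and $\rho$, such that
$$
(F_0+q)(\zeta)-W(z)\ge-\frac{C\varrho^2}{T}-M\sqrt{q_2(\zeta)}+\rho\,q_2(\zeta)\ge-\frac{C\varrho^2}{T}-\frac{M^2}{4\rho}.
$$
Take $\rho=M^2T$. Since $n\ge2$, we have $1/T\le T^{-2/n}$. □

## 4 Theoretical Analysis

### 4.1 Closed-loop optimality

The construction gives one metric that is nearly optimal at every state of a prescribed ball.

**Theorem 1.** *Let Assumptions 1 and 2 hold. For every $\gamma\in(0,1]$, $\varepsilon>0$, $T\ge2$ and $r\ge1$, there is $\Lambda\succ0$ such that*
$$
\Delta(x,\pi_\Lambda(x))\le Cr^2T^{-2/n}\qquad\text{whenever }\|x\|\le r .
$$

*Proof.* If $T<2^{n+2}$, the claim follows from $\Delta\le C(1+r)$. Otherwise, choose $1\le\varrho\le Cr$ so that $Ax+Bu\in\mathcal C_\varrho$ for all $\|x\|\le r$ and $u\in\mathcal U$. Apply Proposition 1 to the polynomial of Proposition 2, with $\mathcal K=\mathcal C_\varrho\times\mathcal U^{T-1}$ and $\delta=1/T$.

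The function $\Phi(z)=\min_{v_1,\dots,v_{T-1}\in\mathcal U}F_\Lambda(z,v_1,\dots,v_{T-1})$ then satisfies $|\Phi-\kappa-W|\le Cr^2T^{-2/n}$ on $\mathcal C_\varrho$. Since $\pi_\Lambda(x)$ minimizes $c(x,u)+\Phi(Ax+Bu)$ over $\mathcal U$, its Bellman gap is at most twice this error. □

**Theorem 2 (Optimality among all causal controllers).** *Let Assumptions 1 and 2 hold, and let $\mathcal X_0$ be bounded. For every $\gamma\in(0,1]$, $\varepsilon>0$ and $T\ge2$, there is $\Lambda\succ0$ such that*
$$
\sup_{x\in\mathcal X_0}\big[J(x,\pi_\Lambda)-J^*(x)\big]\le C'\begin{cases}T^{-2/n}&\text{if }w\text{ is bounded},\\ T^{-2/n}\log^2T&\text{if }\mathbb Ee^{b\|w\|}<\infty\text{ for some }b>0,\\ T^{-2/(3n)}&\text{in general}.\end{cases}
$$
*The constant is independent of $\gamma$ and depends on $\mathbb P$ only through the relevant support or moment bound.*

*Proof.* Under any controller,
$$
\|x_t\|\le C(1+\|x_0\|)+\sum_{k<t}\|A^k\|\,\|w_{t-1-k}\| .
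$$
For the metric of Theorem 1,
$$
\mathbb E\Delta(x_t,u_t)\le Cr^2T^{-2/n}+C\,\mathbb E\big[(1+\|x_t\|)\mathbf 1\{\|x_t\|>r\}\big].
$$
If $w$ is bounded, the last term vanishes for a fixed large $r$. In the second case, Jensen's inequality bounds an exponential moment of $\|x_t\|$ uniformly in $t$, and we take $r$ to be a large multiple of $\log T$. In general, the last term is at most $C'/r$, and we take $r=T^{2/(3n)}$. Identity (3) completes the proof. □

For $\gamma=1$, identity (3) also compares finite rollouts. Over $L$ steps, the cost per step exceeds the optimal $L$-step cost per step by at most the bound above plus $C'/L$.

**Remark 2.** The constructed ball is very large, so the optimal value of (4) is a weak certificate. The performance guarantee comes from the way the worst case varies with the plan.

### 4.2 Closed-loop safety constraint

Let $\gamma<1$, let $x_0\sim\mu$, and let $h(x)$ be convex and Lipschitz. For $\alpha\in(0,1)$, the CVaR of $h$ under the discounted distribution of the closed-loop state is
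$$
\mathcal R(\pi)=\min_{\theta\in\mathbb R}\Big\{\theta+\frac{1-\gamma}{\alpha}\sum_{t\ge0}\gamma^t\,\mathbb E[h(x_t)-\theta]_+\Big\}.
$$
This differs from the CVaR of the pathwise maximum used in [6]. Let $J^*_{\rm c}$ be the infimum of $\int J\,d\mu$ over causal controllers with $\mathcal R\le0$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $w$ and $x_0$ be bounded. Suppose that some causal controller has $\mathcal R<0$. For all sufficiently large $T$, there is $\Lambda\succ0$ such that*
$$
\mathcal R(\pi_\Lambda)\le0\qquad\text{and}\qquad\int J(x,\pi_\Lambda)\,\mu(dx)\le J^*_{\rm c}+C'T^{-1/n}.
$$

*Proof.* See Appendix D. □

The function $h$ does not appear in (4). The constraint is enforced entirely through the metric.

### 4.3 Finite-sample guarantee for regionwise training

The metric in Theorem 2 depends on $\mathbb P$. Suppose instead that we observe $N$ independent disturbance sequences of length $T$, and let $\widehat{\mathbb P}$ be their empirical distribution. We reuse the same data for training. Let $\widetilde{\mathbb P}$ be the empirical distribution of the $NT$ individual disturbances. Let $\widetilde J(\Lambda)$ be the closed-loop cost of $\pi_\Lambda$ when $x_0\sim\mu$ and the disturbances are i.i.d. from $\widetilde{\mathbb P}$.

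**Theorem 3.** *Let Assumption 1 hold and let $\gamma<1$. Suppose that $\mathbb P$ has a bounded density supported in a compact set $\mathcal W$. Let $\mu$ be uniform on a compact set $\mathcal X$ of positive volume with $A\mathcal X+B\mathcal U+\mathcal W\subset\mathcal X$. For every $\beta\in(0,1)$, with probability at least $1-\beta$, all $\Lambda\succ0$ satisfy*
$$
\int\big[J(x,\pi_\Lambda)-J^*(x)\big]\mu(dx)\le C'\left(\widetilde J(\Lambda)-\inf_{\Lambda'\succ0}\widetilde J(\Lambda')+T^{-2/n}+\sqrt{\frac{\log(NT/\beta)}{NT}}\right),
$$
*where $C'$ is independent of $\beta$.*

*Proof.* See Appendix E. □

A sufficiently large Lyapunov ellipsoid is a valid choice of $\mathcal X$. The statistical term does not grow with the number of entries of $\Lambda$, and no sample splitting is needed.

## 5 Case Study

### 5.1 Comparison with conventional Wasserstein DRC

A long horizon and a well-tuned radius cannot replace the learned geometry. For $a\ge2$, consider
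$$
x^{(1)+}=u^{(1)}+w^{(1)},\qquad x^{(2)+}=ax^{(1)}+u^{(2)}+w^{(2)},\qquad x^{(3)+}=w^{(3)} .
$$
Let $w^{(1)}=\pm1$ with equal probabilities, $w^{(2)}=0$ and $w^{(3)}=1$. Take $\mathcal U=[-1,1]\times[-1,2a]$, $Q=I$, $R=\operatorname{diag}(1,a^{-2})$, $g=0$ and $\gamma=1$.

Let the center be either the true law or an empirical law with $|\bar w_0^{(1)}|\le1/2$. The latter condition has probability at least $1-2e^{-N/8}$. Assumptions 1 and 2 hold.

**Theorem 4.** *In this example, for every initial state $x$, horizon $T\ge2$ and radius $\varepsilon>0$,*
$$
\inf_{\Lambda\text{ diagonal}}J(x,\pi_\Lambda)\ge\frac{(a-2)^2}{8},\qquad\text{whereas}\qquad\inf_{\Lambda\succ0}J(x,\pi_\Lambda)\le6+C'T^{-2/3}.
$$

*Proof.* Take $u^{(1)}=-1$ and, from time one onward, $u^{(2)}=-ax^{(1)}$. This controller has average cost $6$, so Theorem 2 gives the upper bound.

Now let $\Lambda$ be diagonal. The predicted pair $(x_1^{(1)},x_2^{(2)})$ depends on the disturbances only through $(w_0^{(1)},w_1^{(2)})$, and these affect no other state. Every matrix $(I-S/\lambda)^{-1}$ in (5) is therefore positive definite and block diagonal with respect to this pair.

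Replace $(v_0^{(1)},v_1^{(2)})$ by $(-\bar w_0^{(1)},0)$. This makes the mean of the pair zero and changes no other mean and no covariance, so it does not increase (5). Comparing input costs shows that the optimal solution has $|v_0^{(1)}|\le1/2$ at every state.

At each time, therefore, with probability $1/2$ we have $x_{t+1}^{(1)}\ge1/2$, and then $x_{t+2}^{(2)}\ge a/2-1$. This gives the lower bound. □

**Remark 3.** Assumption 2 cannot simply be dropped. Set $w^{(3)}=0$, use the true law as the center, and take $\gamma<1$. By (5), $\pi_\Lambda(0)=0$ for every $\Lambda$ and $T$. Hence $J(0,\pi_\Lambda)\ge(1-\gamma)\gamma^2(a-1)^2/2$, while $J^*(0)\le5$.

### 5.2 A limit on the convergence rate

The dependence of Theorem 2 on the state dimension is unavoidable, up to an absolute factor in the exponent.

**Theorem 5.** *There is an absolute constant $C_0$ with the following property. For every odd $n\ge3$, there are a system with bounded disturbances and constants $L_g,c_0>0$ such that, for $\gamma=1$ and every horizon, center and radius, some convex $g(x)$ satisfies Assumption 1 and*
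$$
\inf_{\Lambda\succ0}\big[J(x,\pi_\Lambda)-J^*(x)\big]\ge c_0T^{-C_0/n}\qquad\text{for all }x .
$$

*Proof.* See Appendix F. □

## 6 Conclusion

For stable underactuated plants with hard input constraints and a generic center, a learned type-2 Wasserstein metric brings receding-horizon DRC arbitrarily close to optimal stochastic control as the horizon grows. This holds although the ambiguity set only grows and the inner problem plans without feedback. It remains open whether local training finds such metrics, and whether the result survives when the same ball is also used in inner state constraints.

## References

[1] P. Mohajerin Esfahani and D. Kuhn. Data-driven distributionally robust optimization using the Wasserstein metric: Performance guarantees and tractable reformulations. *Mathematical Programming*, 171, 2018.

[2] B. Taşkesen, D. Iancu, Ç. Koçyiğit and D. Kuhn. Distributionally robust linear quadratic control. *NeurIPS*, 2023.

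[3] K. Murthy and D. Padmanabhan. Optimality of affine policies in distributionally robust constrained linear control. arXiv:2612.05120, 2026.

[4] J. Blanchet, Y. Kang, K. Murthy and F. Zhang. Data-driven optimal transport cost selection for distributionally robust optimization. *Winter Simulation Conference*, 2019.

[5] J. Ohnemus, M. Fochesato, R. Zuliani and J. Lygeros. Loss-aware distributionally robust optimization via trainable optimal transport ambiguity sets. *ICML*, 2026. arXiv:2509.12689.

[6] J. Wu, C. Ning and Y. Shi. Distributionally robust control with end-to-end statistically guaranteed metric learning. arXiv:2510.10214, 2025.

[7] S. Gros and M. Zanon. Data-driven economic NMPC using reinforcement learning. *IEEE Transactions on Automatic Control*, 65, 2020.

[8] A. B. Hempel, P. J. Goulart and J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE Transactions on Automatic Control*, 60, 2015.

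[9] Y. Lu, Z. Li, Y. Zhou, N. Li and Y. Mo. MPC-inspired reinforcement learning for verifiable model-free control. arXiv:2312.05332, 2023.

[10] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 44, 2019.

[11] K. Kim and I. Yang. Distributional robustness in minimax linear quadratic control with Wasserstein distance. *SIAM Journal on Control and Optimization*, 61, 2023.

[12] E. M. Bronshtein and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16, 1975.

[13] U. Rosolia and F. Borrelli. Learning model predictive control for iterative tasks: A computationally efficient approach for linear system. *IFAC-PapersOnLine*, 50, 2017.

[14] E. Joa and F. Borrelli. Approximate solution of stochastic infinite horizon optimal control problems for constrained linear uncertain systems. arXiv:2401.12556, 2024.

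[15] D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

[16] J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, Parts I–III. *Journal of Symbolic Computation*, 13, 1992.

[17] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

## Appendix A. Proof of Lemma 1

For $\gamma<1$, let $V_\gamma$ be the optimal unnormalized discounted cost. It is finite, because $\mathbb E\|x_t\|^2\le C(1+\|x_0\|^2)$ under every controller, and it satisfies the discounted Bellman equation. It is convex because the cost is jointly convex in the initial state and the adapted input process.

Apply the same input process from $x$ and from $x'$. The states differ by $A^t(x-x')$, and $\sum_t\|A^t\|<\infty$. This gives (2) uniformly in $\gamma$.

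For $\gamma=1$, use the Arzelà–Ascoli theorem to choose a sequence $\gamma\uparrow1$ along which $V_\gamma-V_\gamma(0)$ converges locally uniformly and the bounded numbers $(1-\gamma)V_\gamma(0)$ converge. Call the limits $V$ and $\bar c$. By (2), these functions have a common quadratic bound, so dominated convergence gives (1). Taking expectations in (2) gives the bound for $W$. □

## Appendix B. Proof of Proposition 1

**Encoding the polynomial.** Let $\bar\xi=\mathbb E\xi=D(G\zeta+\bar{\mathbf w})$. For an affine function $l$,
$$
\|\bar\xi\|^2+\sum_{t=1}^{T-1}\gamma^t\|v_t\|_R^2=F_0(\zeta)+l(\zeta).
$$
Choose $\delta'>0$ with $\delta'\|\zeta\|^2\le\delta/2$ on $\mathcal K$. Then choose $c_1$ so that $q_+=q-l+\delta'\|\zeta\|^2+c_1$ is nonnegative everywhere. The homogenization of $q_+$ is a positive semidefinite quadratic form.

The map $(\zeta,\alpha)\mapsto D(G\zeta+\alpha\bar{\mathbf w})$ is injective, by the rank condition on $B$ and Assumption 2. Let $\mathcal V$ be its range. There is therefore a matrix $\Theta\succeq0$, vanishing on $\mathcal V^\perp$, such that $\bar\xi^\top\Theta\bar\xi=q_+(\zeta)$. Put $P=I+\Theta$.

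**Choosing the metric.** We have $\dim\mathcal V^\perp=(n-m)(T-1)-1\ge2$. Fix a unit vector $\theta\in\mathcal V^\perp$ and put $\bar\nu=\varepsilon^2\|D\|^2$. For $s\ge\bar\nu$, consider
$$
S=s\theta\theta^\top+s(I-P^{-1})+\nu(I-\theta\theta^\top).
$$
At $\nu=0$ this matrix is singular. At $\nu=\bar\nu$ it satisfies $S\succeq\varepsilon^2DD^\top$. By continuity, some $\nu\in(0,\bar\nu]$ makes the smallest eigenvalue of $D^{-1}SD^{-\top}$ equal to $\varepsilon^2$. Set
$$
\Lambda=(D^{-1}SD^{-\top})^{-1/2}.
$$
Then $\varepsilon\|\Lambda\|=1$, so $S$ is exactly the matrix associated with $\Lambda$ in (5).

**Evaluating the worst case.** Let a subscript $\perp$ denote projection onto $\theta^\perp$. On that subspace, $S=sS_1$ with $S_1=I-P^{-1}+(\nu/s)I$. For large $s$ we have $0\prec S_1\prec I$. Moreover, $P_s=(I-S_1)^{-1}$ tends to the restriction of $P$ as $s\to\infty$.

The number $a=(\mathbb E(\theta^\top\xi)^2)^{1/2}$ depends on neither $\zeta$ nor $s$. Given $\eta_\perp$, put $b=\mathbb E\,\eta_\perp^\top S_1^{-1}\eta_\perp$. The constraint in (5) becomes $\mathbb E(\theta^\top\eta)^2\le s-b$. Maximizing over $\theta^\top\eta$ shows that the supremum in (5) is
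$$
\Psi_s(\zeta)=\sup_{\eta_\perp:\ b\le s}\Big\{\mathbb E\|\xi_\perp+\eta_\perp\|^2+\big(a+\sqrt{s-b}\big)^2\Big\}.
$$
For $0\le b\le s$,
$$
-b-\frac{2ab}{\sqrt s}\le\big(a+\sqrt{s-b}\big)^2-\big(a+\sqrt s\big)^2\le-b .
$$

The pointwise maximum of $\|\xi_\perp+\eta_\perp\|^2-\eta_\perp^\top S_1^{-1}\eta_\perp$ is $\xi_\perp^\top P_s\xi_\perp$, attained at $\eta_\perp=S_1P_s\xi_\perp$. This choice uses the budget $b^*=\mathbb E\,\xi_\perp^\top P_sS_1P_s\xi_\perp$, which is bounded uniformly for $\zeta\in\mathcal K$ and large $s$. It is therefore feasible for large $s$, and
$$
-\frac{2ab^*}{\sqrt s}\le\Psi_s(\zeta)-\big(a+\sqrt s\big)^2-\mathbb E\,\xi_\perp^\top P_s\xi_\perp\le0 .
$$

Finally, $\bar\xi\in\theta^\perp$, and the covariance of $\xi$ does not depend on $\zeta$. Uniformly on $\mathcal K$, we thus have
$$
\mathbb E\,\xi_\perp^\top P_s\xi_\perp\to\|\bar\xi\|^2+q_+(\zeta)+\text{const}.
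$$
After subtraction of a constant depending on $s$, the function $F_\Lambda$ converges uniformly on $\mathcal K$ to $F_0+q+\delta'\|\zeta\|^2$. A sufficiently large $s$ proves the claim. □

## Appendix C. Proof of Lemma 3

Define $f(y)=W(\varrho y)/\varrho^2$ on $\mathcal C_2$ and $f=+\infty$ elsewhere. By Lemma 1, $f$ is convex and has oscillation at most a constant $C_1$ on $\mathcal C_2$.

Take the $2^n$ vertices of $\mathcal C_2$ as nodes. To choose the others, take a net $\{b^j\}$ of the ball of radius $2\sqrt n+C_1$, with $K-2^n$ points and covering radius $h\le CK^{-1/n}$. Set
$$
y^j=\arg\min_y\{f(y)+\tfrac12\|y-b^j\|^2\},\qquad p^j=b^j-y^j\in\partial f(y^j).
$$

Let $\bar f(y)=\min\{\sum_j\omega_jf(y^j):y^\omega=y\}$, using all $K$ nodes. This function is convex, and $f\le\bar f\le\max_{\mathcal C_2}f$ on $\mathcal C_2$. For $y\in\mathcal C_1$, any $p\in\partial\bar f(y)$ therefore has $\|p\|\le C_1$.

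Let $\hat y$ maximize $p^\top y'-f(y')$ over $y'$, and choose $j$ with $\|\hat y+p-b^j\|\le h$. The three subgradient inequalities
$$
\bar f(y)\le f(y^j)+p^\top(y-y^j),\quad f(y^j)\le f(\hat y)-(p^j)^\top(\hat y-y^j),\quad f(\hat y)\le f(y)-p^\top(y-\hat y)
$$
add up to
$$
\bar f(y)-f(y)\le(p-p^j)^\top(\hat y-y^j)\le\tfrac14\|\hat y+p-b^j\|^2\le h^2/4 .
$$
Take $z^j=\varrho y^j$. □

## Appendix D. Proof of Corollary 1

Identify controllers with adapted input processes $u$, with the Hilbert norm $\|u\|^2=(1-\gamma)\sum_t\gamma^t\mathbb E\|u_t\|^2$. Write $J(u)$ for the cost averaged over $\mu$, and $\mathcal R(u,\theta)$ for the expression minimized in the definition of $\mathcal R$. The states are bounded, so $\theta$ may be restricted to a compact interval. Both functions are convex and Lipschitz, and $J$ is strongly convex.

Let the strictly feasible controller have $\mathcal R=-s_0$. For $0<s\le s_0/2$, minimize $J(u)$ subject to $\mathcal R(u,\theta)\le-s$. A solution $(u^s,\theta^s)$ exists by weak compactness. Mixing with the strictly feasible controller gives $J(u^s)\le J^*_{\rm c}+C's$. Slater's condition, with margin at least $s_0/2$, gives a multiplier $0\le\lambda_s\le C'$.

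Thus $u^s$ is optimal for the problem without the CVaR constraint in which $g$ is replaced by $g+\lambda_s[h-\theta^s]_+/\alpha$. The added term depends only on the state, so it does not change the policy defined by (4).

Theorem 2 gives a metric whose input process $u^\Lambda$ has excess cost at most $C'T^{-2/n}$ for this problem, uniformly in $s$. Strong convexity yields $\|u^\Lambda-u^s\|\le C'T^{-1/n}$. Hence
$$
\mathcal R(\pi_\Lambda)\le-s+C'T^{-1/n},\qquad J(u^\Lambda)\le J^*_{\rm c}+C'(s+T^{-1/n}).
$$
Take $s$ to be a sufficiently large multiple of $T^{-1/n}$. □

## Appendix E. Proof of Theorem 3

Assumption 2 holds almost surely. Let $\widetilde V,\widetilde W,\widetilde\Delta$ be the Bellman quantities for the law $\widetilde{\mathbb P}$. Theorem 2 applies to this law with a constant that does not depend on the data. Keeping only the term $t=0$ of the sum of gaps in (3), we obtain for every $\Lambda$
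$$
(1-\gamma)\int\widetilde\Delta(x,\pi_\Lambda(x))\,\mu(dx)\le\widetilde J(\Lambda)-\inf\widetilde J+C'T^{-2/n}. \tag{8}
$$

Put $\mathcal Z=A\mathcal X+B\mathcal U$ and
$$
e=\sup_{z\in\mathcal Z}\big|\mathbb E_{\widetilde{\mathbb P}}V(z+w)-\mathbb E_{\mathbb P}V(z+w)\big| .
$$
The function $V$ is deterministic and Lipschitz on $\mathcal X$. Hoeffding's inequality on an $(NT)^{-1/2}$-net of $\mathcal Z$ gives $e\le C'\sqrt{\log(NT/\beta)/(NT)}$ with probability at least $1-\beta$.

The two Bellman equations and the invariance of $\mathcal X$ give
$$
\sup_{\mathcal X}|\widetilde V-V|\le\sup_{\mathcal Z}|\widetilde W-W|\le\gamma e+\gamma\sup_{\mathcal X}|\widetilde V-V| .
$$
Hence $|\widetilde\Delta-\Delta|\le2e/(1-\gamma)$ on $\mathcal X\times\mathcal U$.

Let $\bar p$ bound the density of $\mathbb P$. Under the true law, each $x_t$ with $t\ge1$ lies in $\mathcal X$ and has density at most $\bar p$. By (3), the true excess cost is therefore at most
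$$
\max\{1,\bar p\operatorname{vol}(\mathcal X)\}\int\Delta(x,\pi_\Lambda(x))\,\mu(dx).
$$
Combining this bound with (8) proves the theorem. □

## Appendix F. Proof of Theorem 5

We use a VC-dimension argument of the kind employed for neural network approximation in [15].

**The system.** Let $n=2k+1$ and $x=(s,p,y)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$. The next value of $s$ is an independent uniform point of $[0,1]^k$, while $p^+=s$ and $y^+=u$. Take $\mathcal U=[-1,1]$, $Q=I$, $R=1$ and $g=g(p,y)$.

The policy $\pi_\Lambda$ then depends only on $s$, and it does not depend on $g$. Up to a constant, its average cost is
$$
\mathbb E\,\varphi(s,\pi_\Lambda(s)),\qquad\varphi(s,u)=2u^2+g(s,u).
$$

**The policy class.** By (4) and (5), the statement $\pi_\Lambda(s)>0$ is a first-order formula over the reals in $(S,s)$. It has a bounded number of quantifier blocks. Its numbers of variables and polynomials, and their degrees, are polynomial in $nT$.

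Quantifier elimination [16] gives an equivalent Boolean formula in $M_1$ polynomial inequalities of degree at most $M_2$, where $\log M_1$ and $\log M_2$ are polynomial in $nT$. A class defined by such a formula with $M_3$ real parameters has VC dimension at most $2M_3\log_2(8eM_1M_2)$ [17]. Hence the sets $\{s:\pi_\Lambda(s)>0\}$ have VC dimension at most $d=(nT)^{C_2}$, for an absolute integer $C_2$.

**The costs.** Partition $[0,1]^k$ into $K=h^{-k}$ cubes of side $h$ and centers $p^j$, with $64d\le K\le2^k\cdot64d$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^{k+1}$ such that $\chi(p,y)=y$ on $[-\frac14,\frac14]^{k+1}$. Choose $\kappa\in(0,1]$ with $\kappa\|\nabla^2\chi\|\le2$ everywhere. For $b\in\{\pm1\}^K$, set
$$
g_b(p,y)=\|p\|^2+y^2-\kappa h^2\sum_jb_j\,\chi\Big(\frac{p-p^j}{h},\frac yh\Big).
$$
These functions are convex and satisfy Assumption 1 with a common $L_g$ that depends only on $k$.

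Let $s=p^j+ho$ with $o\in[-\frac14,\frac14]^k$. For $|u|\le h/4$,
$$
\varphi(s,u)=\|s\|^2+3u^2-\kappa hb_ju .
$$
By convexity, the global minimizer is $\kappa hb_j/6$, and every $u$ with $b_ju\le0$ loses at least $\kappa^2h^2/12$.

**Counting.** Fix $o$, and count zero as a negative sign. By Sauer's lemma, the policies produce at most $(eK/d)^d$ sign patterns on the points $p^j+ho$. For uniformly random $b$, a fixed pattern has at most $K/4$ disagreements with $b$ with probability at most $e^{-K/8}$. Since $K\ge64d$, we have $(eK/d)^de^{-K/8}\le1/2$. The minimum number of disagreements over $\Lambda$ therefore has expectation at least $K/8$.

Integrating over $o$, we find one $b$ for which every $\pi_\Lambda$ has the wrong sign on a set of measure at least $2^{-k-3}$. For $g=g_b$, every metric thus has excess cost at least $2^{-k-3}\kappa^2h^2/12$. Since $h^2=K^{-2/k}$ and $k\ge n/3$, this is at least $c_0T^{-6C_2/n}$, with $c_0$ depending only on $n$. □
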